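# Partitions Suffice: The Test Sample Complexity of Adaptive LLM Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient evaluation methods estimate the benchmark score of a large language model (LLM) from a few adaptively chosen test points. Cer-Eval does so by learning a partition of the test set and sampling within its cells. We prove that no other strategy can do much better, whatever structure the losses have. Suppose that some algorithm attains root mean squared error $\epsilon$ with $n\ge1/\epsilon$ queries, on test sets of every size up to $N$, for an arbitrary family of models and tasks. Then a partition-based algorithm returns a 95% confidence interval of radius $\epsilon$ that is valid for *every* model and uses $O(n\ln^3(e+1/\rho))$ expected queries on that family. Here $\rho=n\epsilon^2$ is the cost relative to random sampling. The overhead depends on nothing else, and the exponent 3 is optimal for partitions. As consequences, we characterize test sample complexity by the cost of actively learning a partition, and we derive the test scaling law from the learning curve. For certified algorithms that are efficient at only one test set size, we prove a polynomial version of the equivalence.

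## 1 Introduction

Running an LLM on a whole benchmark is expensive, so many methods evaluate only part of it. Wang, Chen, Li and Xu [1] call the least number of test points needed for a certified conclusion the *test sample complexity*. They show that a partition with small within-cell variance reduces this number, and their algorithm, Cer-Eval, tries to learn such a partition from the points it has evaluated.

This theory leaves two gaps. First, it gives only a sufficient condition for savings. An algorithm might exploit cancellations between items, a latent ability, or a few items that reveal the total. It might then estimate the average without being able to predict any individual loss. Second, many economical methods have no certificate and can fail on unfamiliar models [4]. It is unclear how much of their saving survives when a guarantee is required. We therefore ask:

(Q1) Can any strategy for selecting test points substantially beat a learned partition?

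(Q2) How many additional test points does certification cost?

We answer both questions for arbitrary families of models and tasks with bounded losses. Our contributions are as follows.

**1.** We show that every adaptive evaluator can be turned into a partition learner of nearly the same cost (Theorem 4.1). This characterizes test sample complexity up to a polylogarithmic function of the saving ratio (Corollary 5.2) and determines the test scaling law (Corollary 5.4).

**2.** We show that an accurate but uncertified evaluator with $n\ge1/\epsilon$ queries can be certified at a multiplicative cost $O(\ln^3(e+1/\rho))$ (Corollary 5.3). For partitions this is tight up to an iterated logarithm. Every certified algorithm can be forced to pay $\Omega(\ln^2(1/\rho))$ (Theorem 5.5).

**3.** We treat certified evaluators that are efficient at a single test set size. In the regime $N\asymp\epsilon^{-2}$, a vanishing saving ratio for any such evaluator implies a vanishing saving ratio for partitions on a test set twice as large (Theorem 4.2).

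Section 2 reviews related work and Section 3 sets up the problem. Section 4 gives the lower bounds, in the form of reductions. Section 5 gives the certified algorithm and the consequences, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

**Efficient evaluation.** Benchmark prediction methods infer a score from a small subset of items [2, 3]. Zhang, Dorner and Hardt [4] find that these methods depend on similarity to earlier models, while a prediction corrected by random sampling is more robust. Methods with statistical guarantees combine predictions, strata and nonuniform sampling [1, 5–9]. These works design and optimize particular estimators. We compare this form of estimator with all adaptive algorithms.

**Optimality of stratification.** Neyman [10] found the best allocation for given strata. Godambe and Joshi [11] bounded the average variance of design-unbiased estimators when the items are independent. In numerical integration, approximating the integrand and sampling the residual is rate optimal for various smoothness classes [12–14]. Those lower bounds use independently perturbed bumps. A general family contains no such bumps, and we assume neither independence nor unbiasedness.

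**Reconstruction and concentration.** Dinur and Nissim [15] reconstruct a vector from many approximate subset sums. We can afford only one subset sum per scale. Our use of exponentially small probabilities to defeat adaptivity follows the lower bounds for the gap-Hamming problem [16, 17]. Lemma B.1 is a dimension-free inequality in the spirit of Halász [18], with a selection rule resembling adaptive column sampling [19]. Theorem 4.2 also uses the idea of revealing random coordinates [20] and a comparison with the erasure channel [21]. The final sampling stage is standard and follows the pilot approach of [22].

## 3 Problem Formulation

A test dataset is $D_N=((X_i,Z_i))_{i\le N}$. The input $X_i$ holds everything available for free, such as the prompt, its embedding and the scores of earlier models. The loss $Z_i\in[0,1]$ is revealed by one query. Inputs and losses range over finite sets, and $0$ and $1$ are possible losses. The sizes of these sets never enter our bounds.

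An **instance** is an exchangeable law $Q$ of $D_N$. Side information is represented by an arbitrary nonempty family $\mathcal F$ of instances.

**Example 3.1.** A model and a task with IID test points give an instance, whether or not the responses are random. So does a fixed benchmark in random order, and so does any mixture of instances. Thus $\mathcal F$ can express smoothness in an embedding, an item response model, or any prior over LLMs.

**Evaluation goal and process.** Let $D_t$ be the first $t$ points, which we view as an earlier stage of a growing benchmark. Its **static score** is $R_t=t^{-1}\sum_{i\le t}Z_i$. An **evaluator** is a randomized algorithm that sees $X_1,\dots,X_t$, adaptively queries losses in $D_t$, and outputs $\hat R\in[0,1]$. Its cost is the number of distinct points queried. Algorithms may depend on $\mathcal F$ and have unlimited computation.

**Definition 3.2 (Accurate evaluator).** An evaluator is $(n,\epsilon)$-accurate on $\mathcal F$ if its cost never exceeds $n$ and $\mathbb E(\hat R-R_t)^2\le\epsilon^2$ for all $Q\in\mathcal F$ and $t\le N$.

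**Definition 3.3 (Certified evaluator and test sample complexity).** An evaluator is $(\epsilon,\delta)$-certified if $\mathbb P(|\hat R-R_t|>\epsilon)\le\delta$ on every fixed dataset. The test sample complexity is
$$n^*(\epsilon)=\inf\ \sup_{Q\in\mathcal F,\ t\le N}\mathbb E[\text{cost on }D_t],$$
where the infimum is over $(\epsilon,0.05)$-certified evaluators.

An accurate evaluator may be wrong outside $\mathcal F$. A certified evaluator may only be slow there.

**Definition 3.4 (Partition complexity).** A partition learner makes $m$ adaptive queries to $D_t$. It outputs a partition $A_1,\dots,A_K$ of the points and positive weights $q_k$ summing to one. Let $\mu_k=|A_k|/t$, let $v_k$ be the variance of the losses in $A_k$, and put
$$V=\sum_{k=1}^K\frac{\mu_k^2v_k}{q_k}.$$
The learner's **price** is $m+K+V/\epsilon^2$. Define
$$\Lambda_t(\epsilon)=\inf_{\text{learners}}\ \sup_{Q\in\mathcal F}\mathbb E[\text{price}],\qquad \Lambda(\epsilon)=\max_{t\le N}\Lambda_t(\epsilon).$$

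Stratified sampling with $aq_k$ draws from cell $k$ has variance $V/a$. The price is therefore the cost of learning a partition and then sampling from it. By Cauchy–Schwarz, $V\ge(\sum_k\mu_k\sqrt{v_k})^2$, which is Neyman's optimum.

**Remark 3.5.** Our target is the static score, as in the benchmark experiments of [1]. For IID data it lies within $\sqrt{\ln(2/\delta)/(2N)}$ of the population loss with probability $1-\delta$. Our upper bounds transfer with this added radius. Our lower bounds concern the static score.

Throughout, $0<\epsilon\le1/12$, the letters $c,C$ denote positive universal constants, and
$$J(\rho)=\ln(e+1/\rho).$$
Random sampling costs order $\epsilon^{-2}$, so we call $\rho=n\epsilon^2$ the saving ratio of a budget $n$.

## 4 Intrinsic Limits of Adaptive Evaluation

Our main result says that cheap evaluation is possible only when a good partition is cheap to learn.

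**Theorem 4.1.** *Let $\mathcal F$ be any family of instances, let $n\ge1/\epsilon$, and put $J=J(n\epsilon^2)$.*

*(a) If some evaluator is $(n,\epsilon)$-accurate on $\mathcal F$, then $\Lambda(\epsilon)\le CnJ^3$.*

*(b) If some $(\epsilon,0.05)$-certified evaluator has expected cost at most $n$ for all $Q\in\mathcal F$ and $t\le N$, then $\Lambda(\epsilon)\le CnJ^4$.*

**Idea of the proof.** Run the evaluator on a random subset $T$. If its queries did not depend on $T$, a small error in the sum over $T$ would force small errors on individual points. But the evaluator sees $T$ and can choose queries that make the errors cancel on that subset.

Lemma B.1 shows that such cancellation is exponentially unlikely, unless a few more queries would predict all losses outside a small, identifiable set of hard points. The probability is small enough for a union bound over all possible query sets. Larger subsets leave fewer hard points but give coarser predictions. Combining the scales produces both the cells and their weights.

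Algorithm 1 does this for a single instance. The minimax theorem then gives one learner for all of $\mathcal F$.

> **Algorithm 1: Learning a partition from an evaluator**
>
> **Input:** an evaluator, an instance $Q$, inputs $X_1,\dots,X_N$, and $n<s_*:=\min\{N/2,\epsilon^{-2}\}$.
>
> 1. Set $s_j=2^{j-r}s_*$ and $p_j=s_j/N$ for $j=0,\dots,r$, with $r$ chosen so that $n\le s_0<2n$.
> 2. For $j=0,\dots,r$:
>    - Put each point in $T_j$ independently with probability $p_j$. Run the evaluator on $T_j$, and let $S_j$ be its query set. Set $b_j=32(|S_j|\ln(s_j/n)+2n)$.
>    - Condition $Q$ on all inputs and all losses seen so far. Choose sets $B_j,H_j$ with $|B_j|\le b_j$ and $|H_j|\le b_j/p_j$ to minimize the total mean squared error, over $i\notin H_j$, of the best affine prediction of $Z_i$ from $Z_{B_j}$.
>    - Query $B_j$. Let $h^j_i$ be the predictions, clipped to $[0,1]$.
> 3. Put point $i$ in $G_j$ for the first $j$ with $i\notin H_j$. The remaining points form $G_{r+1}$.
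> 4. For $j\le r$, split $G_j$ into cells by placing $h_i^j$ in intervals of length $\epsilon\sqrt n$. Split $G_{r+1}$ into singletons if $s_*=N/2$, and otherwise keep it as one cell.
> 5. Give each nonempty $G_j$ the same total weight, divided among its cells in proportion to size.

Theorem 4.1 uses the evaluator at many sizes. For a certified evaluator, one size already gives a polynomial relation.

**Theorem 4.2 (One test set size).** *Let $N$ be even and $\beta=N\epsilon^2\ge1$. Suppose that an $(\epsilon,0.05)$-certified evaluator has expected cost at most $n$ on $D_{N/2}$ for all $Q\in\mathcal F$, where $n\ge1$. Then, with $\rho=n\epsilon^2$,*
$$\epsilon^2\Lambda_N(\epsilon)\le C\bigl(\beta\rho\ln(e+\beta/\rho)\bigr)^{1/4}.$$

Bounded $\beta$ means that the requested error is comparable to the sampling error of the benchmark. This is the regime of the headline savings in [1].

**Remark 4.3 (Smaller test sets cannot be ignored).** Take a fixed benchmark of $N/2$ known pairs. Each pair has losses $(B,1-B)$ for its own independent fair bit $B$. Pair averages have no variance, so steps 3–4 of Algorithm 2 below, applied to random pair averages minus $1/2$, certify the full score at cost $O(1/\epsilon)$.

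After $m$ queries, the conditional covariance has trace at least $(N-2m)/4$ and norm at most $1/2$. Removing $K$ cell means leaves expected squared deviation at least $(N-2m-2K)/4$. Since $V\ge(\sum_k\mu_kv_k)^2$, we get $\Lambda_N\ge c\min\{N,\epsilon^{-2}\}$. Efficiency on the full benchmark alone therefore does not imply a good partition.

## 5 Certified Evaluation via Learned Partitions

Any partition learner can be made into a certified evaluator, including a learner whose assumptions are false.

> **Algorithm 2: Certified evaluation from a partition learner**
>
> **Input:** a learner, $X_1,\dots,X_t$, $\epsilon$, and $\kappa=\ln(4/\delta)$.
>
> 1. Run the learner. Query one uniform point in each cell, and set $h_i$ to its loss for all $i$ in that cell.
> 2. For $i\in A_k$, set $\pi_i=\frac12(q_k/|A_k|+1/t)$. A *draw* is $Y=(Z_I-h_I)/(t\pi_I)$ with a fresh $I\sim\pi$.
> 3. Let $\hat w$ be the mean of $Y^2$ over $\lceil32\kappa/\epsilon\rceil$ draws.
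> 4. Let $\bar Y$ be the mean of $\lceil5(2\hat w+\epsilon)\kappa/\epsilon^2\rceil$ new draws.
>
> **Output:** $\bar Y+t^{-1}\sum_ih_i$, clipped to $[0,1]$.

**Theorem 5.1.** *Algorithm 2 is $(\epsilon,\delta)$-certified. Its expected cost is at most*
$$\mathbb E[m+K]+C\Bigl(\frac{\mathbb EV}{\epsilon^2}+\frac1\epsilon\Bigr)\ln\frac4\delta .$$

Together with Theorem 4.1, this answers (Q1) and (Q2).

**Corollary 5.2 (Test sample complexity).** *For every family $\mathcal F$ with $N\ge1/\epsilon$,*
$$c\,n^*(\epsilon)\ \le\ \Lambda(\epsilon)+\frac1\epsilon\ \le\ C\,n^*(\epsilon)\,J\bigl(\epsilon^2n^*(\epsilon)\bigr)^4 .$$

**Corollary 5.3 (Cost of certification).** *Let $\mathcal A$ be any evaluator with budget $n\ge1/\epsilon$. There is a partition-based $(\epsilon,\delta)$-certified evaluator whose expected cost is at most $CnJ(n\epsilon^2)^3\ln(4/\delta)$ on every instance on which $\mathcal A$ is $(n,\epsilon)$-accurate.*

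The user does not need to know whether $\mathcal A$ works for the model at hand. When it does, its savings are retained up to the stated factor. When it does not, the interval is still valid.

**Test scaling law.** Now let $\mathcal F$ consist of infinite exchangeable sequences, and take suprema over all sizes in $n^*$ and $\Lambda$. Define the learning curve $\bar V(a)=\sup_t\inf\sup_Q\mathbb EV$. The infimum is over learners with $\mathbb E[m+K]\le a$ on all of $\mathcal F$.

**Corollary 5.4.** *As $\epsilon\to0$, we have $n^*(\epsilon)=o(\epsilon^{-2})$ if and only if $\bar V(a)\to0$. If $\bar V(a)=a^{-\alpha+o(1)}$ with $\alpha\ge0$, then*
$$n^*(\epsilon)=\epsilon^{-2/(1+\min\{\alpha,1\})+o(1)}.$$

**Sharpness.** The logarithmic overhead cannot be removed.

**Theorem 5.5.** *There are instances with an $(n,\epsilon)$-accurate evaluator, $n\ge1/\epsilon$ and arbitrarily large $J=J(n\epsilon^2)$, for which*
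$$\Lambda(\epsilon)\ge c\,nJ^3/\ln J\qquad\text{and}\qquad n^*(\epsilon)\ge c\,nJ^2 .$$

## 6 Conclusion and Further Discussions

Learning a partition and sampling within it is nearly optimal among all adaptive evaluators that work across test set sizes. Better embeddings, item response models and selection rules can reduce the cost substantially only by making a good partition easier to learn.

Three questions remain. First, our reduction counts queries only, and its conditional laws and minimax mixture may be hard to compute. Second, the worst-case overhead of certification by unrestricted algorithms lies between $J^2$ and $J^3$, and we do not know the best exponents in Theorems 4.1(b) and 4.2. Third, our lower bounds fix the confidence level. It would be useful to match the dependence on $\delta$ in Theorem 5.1 for every family.

## A Missing Proofs

**General conventions.** In Theorems 4.1 and 4.2 it suffices to treat one known instance. The hypotheses are closed linear conditions on $Q$, so they hold on the closed convex hull of $\mathcal F$, which is compact. Learners with finite expected price on each dataset give a convex set of price vectors, since learners can be mixed. Expected price is bilinear in $Q$ and this vector. For a bilinear function on two finite-dimensional convex sets, one of them compact, infimum and supremum commute [23]. A learner that sees data impossible under its instance stops and outputs one cell.

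Under $Q$, condition on all inputs, an algorithm's coins and the answers it has received. The resulting law of $Z$ is $Q$ conditioned on the inputs and the queried losses. Indeed, once inputs and coins are fixed, a transcript occurs exactly when $Z$ agrees with its answers.

### Proof of Theorem 4.1

Prefixes of instances are instances, so it suffices to bound $\Lambda_N$. Write $d=\hat R-R_t$. We prove $\Lambda_N\le CnJ^3$ under either hypothesis (a) or the following condition:
$$\mathbb E[\text{cost}]\le n\quad\text{and}\quad\mathbb E(d^2-\epsilon^2)_+\le n\epsilon^4\qquad\text{for all }t\le N.\tag{1}$$
Part (b) is reduced to (1) at the end.

If $n\ge N/2$, singletons have price $N\le2n$. If $n\ge\epsilon^{-2}$, one cell has price at most $2n$. Otherwise run Algorithm 1, and note that $r+2\le CJ$.

*Step 1: Number of queries.* By exchangeability, the data in $T_j$ have the law of $D_{|T_j|}$, given $|T_j|$. The evaluator's guarantees therefore apply to its cost $|S_j|$ and its error $d_j$. We set both to zero if $T_j$ is empty. Hence
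$$\mathbb Eb_j\le CnJ,\qquad \mathbb Em\le CnJ^2.$$
Under (a), $b_j\le CnJ$ always.

*Step 2: An accurate sum forces accurate predictions.* Let $\mathcal G_j$ be the information available just after the run on $T_j$, and let $\nu$ be the conditional law of $Z$. Regard $\phi_i=Z_i-\mathbb E_\nu Z_i$ as vectors in $L^2(\nu)$. Let $U_j$ be the quantity $U$ of Lemma B.1 for these vectors, with $p=p_j$ and $b=b_j$.

The best affine prediction from $Z_B$ has mean squared error $\operatorname{dist}(\phi_i,\operatorname{span}\phi_B)^2$, and clipping only helps. Thus $W_j=\sum_{i\notin H_j}(Z_i-h_i^j)^2$ satisfies
$$\mathbb E[W_j\mid\mathcal G_j]\le U_j/p_j.\tag{2}$$
We claim that
$$\mathbb P\Bigl(\Bigl\|\sum_{i\in T_j}\phi_i\Bigr\|^2<U_j/64\Bigr)\le e^{-n}.\tag{3}$$

Fix the dataset and all coins of earlier rounds. Each candidate query set $S$ then determines a conditional law, vectors $\phi_i^S$, and numbers $b^S$ and $U^S$. None of these depends on $T_j$. The event in (3) implies that some $S$ satisfies both
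$$S\subseteq T_j\qquad\text{and}\qquad\Bigl\|\sum_{i\in T_j}\phi^S_i\Bigr\|^2<U^S/64.$$
Since $\phi_i^S=0$ for $i\in S$, these two events are independent. By Lemma B.1, their intersection has probability at most
$$p_j^{|S|}e^{-b^S/32}=(n/N)^{|S|}e^{-2n}.$$
Summing over $S$ gives $(1+n/N)^Ne^{-2n}\le e^{-n}$, which proves (3).

The conditional mean minimizes squared error, so
$$\Bigl\|\sum_{i\in T_j}\phi_i\Bigr\|^2\le|T_j|^2\,\mathbb E[d_j^2\mid\mathcal G_j].$$
Chernoff's bound gives $\mathbb P(|T_j|>3s_j)\le e^{-n}$. Therefore, outside a $\mathcal G_j$-measurable event of probability at most $2e^{-n}$,
$$U_j\le576\,s_j^2\,\mathbb E[d_j^2\mid\mathcal G_j].\tag{4}$$

*Step 3: Combining the scales.* Let $a_0=s_0/2$, and let $a_j=\min\{b_{j-1},s_{j-1}\}$ for $1\le j\le r$. These are $\mathcal G_j$-measurable. Since $G_j\subseteq H_{j-1}$ for $j\ge1$, we have $|G_j|/N\le2a_j/s_j$ for all $j\le r$.

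Put $y_j=|G_j|W_j/N^2$, which is at most 1. By (2) and (4),
$$\mathbb Ey_j\le1152\,\mathbb E[a_jd_j^2]+2e^{-n}.$$
Under (a), $a_j\le CnJ$ and $\mathbb Ed_j^2\le\epsilon^2$. Under (1), we use $a_j\le\epsilon^{-2}$ to get
$$\mathbb E[a_jd_j^2]\le\epsilon^2\,\mathbb Ea_j+\epsilon^{-2}\,\mathbb E(d_j^2-\epsilon^2)_+\le CnJ\epsilon^2.$$
Also $e^{-n}\le1/n\le n\epsilon^2$. In both cases $\mathbb Ey_j\le CnJ\epsilon^2$.

A cell $A_k\subseteq G_j$ has $q_k\ge|A_k|/((r+2)|G_j|)$. For $j\le r$, the predictions vary by at most $\epsilon\sqrt n$ within the cell. Hence
$$\sum_{A_k\subseteq G_j}\frac{\mu_k^2v_k}{q_k}\le(r+2)\frac{|G_j|}N\sum_{A_k\subseteq G_j}\mu_kv_k\le2(r+2)(y_j+n\epsilon^2).$$
These groups contain at most $(r+1)(1+1/(\epsilon\sqrt n))\le CnJ$ cells.

If $s_*=N/2$, the last group adds at most $2b_r$ singletons and nothing to $V$. Otherwise it adds at most one cell, and at most $(r+2)|G_{r+1}|/N\le(r+2)b_r\epsilon^2$ to $V$. Thus $\mathbb EK\le CnJ$ and $\mathbb EV\le CnJ^3\epsilon^2$. The expected price is at most $CnJ^3$.

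*Step 4: Certified evaluators.* Under (b), take the median of $\lceil C_0J\rceil$ independent runs, where $C_0\ge1$ is a constant. Also compute the mean $\tilde R$ of $\lceil C_0Jn\rceil$ uniform draws. Clip the median to $[\tilde R-n^{-1/2},\tilde R+n^{-1/2}]$.

By Hoeffding's inequality, the resulting error satisfies $\mathbb P(|d|>\epsilon)\le3e^{-0.4C_0J}$. Since $|d|\le n^{-1/2}+|\tilde R-R_t|$, we have $\mathbb Ed^4\le C/n^2$, with $C$ independent of $C_0$. For large $C_0$, Cauchy–Schwarz gives
$$\mathbb E(d^2-\epsilon^2)_+\le Cn^{-1}e^{-0.2C_0J}\le n^{-1}e^{-2J}\le n\epsilon^4.$$
Thus (1) holds with $CJn$ in place of $n$. Since $J(\cdot)$ is decreasing, $\Lambda_N\le CnJ^4$. ∎

### Proof of Theorem 4.2

Put $g=\ln(e+N/n)$, $u=9(\beta\rho g)^{1/4}$ and $\lambda=9\epsilon/u$. If $u\ge1$, one cell suffices, so assume $u<1$. Since $\rho\ge\epsilon^2$, we have $\lambda\le1$. Also $\lambda^2N=81\beta/u^2$.

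*The learner.* Draw a uniform sign vector $\sigma$ with $N/2$ entries of each sign. On each half, take the median of $\lceil C\lambda^2N\rceil$ runs of the evaluator. This gives an estimate $y$ of $Y=\langle\sigma,Z\rangle$ with
$$\mathbb P(|Y-y|>\epsilon N)\le\tfrac12e^{-64\lambda^2N}.$$
The query set $S$ satisfies $\mathbb E|S|\le C\lambda^2Nn$. Define
$$b=g|S|+n+\lambda^2N+\ln\frac{N+1}u.$$
Since $\ln(N+1)\le ng$, we have $\mathbb Eb\le C\beta ng/u^2$.

Let $\tau$ and $\Delta$ be the quantities of Lemma B.3 for the current conditional law. While both $\tau>uN$ and $\Delta>\lambda^2\tau^2/(64b)$, query each point independently with probability $\lambda^2$. Let $\nu$ be the final conditional law and $h$ its mean.

*Its cost.* The function $f(\tau)=\tau/(\tau+uN)$ is concave with values in $[0,1]$. Each round lowers it in expectation by at least
$$f'(\tau)\Delta\ge\frac{uN}{4\tau^2}\cdot\frac{\lambda^2\tau^2}{64b}=\frac{u\lambda^2N}{256b}.$$
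A round uses at most $\lambda^2N$ expected queries. Hence $\mathbb Em\le\mathbb E|S|+256\,\mathbb Eb/u\le C\beta ng/u^3$.

*Its error.* Let $\Psi=\mathbb E_\nu e^{4\lambda\langle\sigma,Z-h\rangle}$. Fix the dataset and the coins of the loop. Then $\nu$ is determined by $S$. If the final $\tau$ exceeds $uN$, the stopping rule gives $\lambda^2\tau^2/(64\Delta)\ge b$.

A uniform sign vector is balanced with probability at least $1/(N+1)$. Lemma B.3 and a union bound over $S$ therefore give
$$\mathbb P\bigl(\tau>uN,\ \Psi\le e^{\lambda^2uN}\bigr)\le(N+1)\sum_Se^{\lambda^2N-b(S)}\le ue^{-n}(1+n/N)^N\le u.$$

Let $Y'$ be an independent copy of $Y$ given the learner's final information. Jensen's inequality gives $\mathbb E\Psi\le\mathbb Ee^{4\lambda(Y-Y')}$. Both $Y$ and $Y'$ are within $\epsilon N$ of $y$, except with probability at most $e^{-64\lambda^2N}$.

A centered sum of $a$ draws without replacement from numbers in $[0,1]$ has moment generating function at most $e^{\theta^2a/8}$ [24]. Thus $\mathbb Ee^{\theta Y}\le e^{\theta^2N/4}$. Hölder's inequality with exponents $2,4,4$ now yields
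$$\mathbb E\Psi\le e^{8\lambda\epsilon N}+e^{-32\lambda^2N}e^{32\lambda^2N}\le2e^{8\lambda\epsilon N}.$$
Since $\lambda u=9\epsilon$, Markov's inequality gives $\mathbb P(\Psi>e^{\lambda^2uN})\le2e^{-9\beta/u}\le u$. Consequently $\mathbb P(\tau>uN)\le2u$, and $\mathbb E\|Z-h\|^2=\mathbb E\tau\le3uN$.

Form cells by placing $h_i$ in intervals of length $\sqrt u$, and set $q_k=\mu_k$. Then $K\le1+u^{-1/2}$ and $\mathbb EV\le8u$. The expected price is at most $C\epsilon^{-2}(\beta\rho g/u^3+u)\le Cu/\epsilon^2$. ∎

### Proof of Theorem 5.1

Condition on the dataset and step 1. Then $|Y|\le2$ and $\mathbb EY=R_t-t^{-1}\sum_ih_i$. Let $w=\mathbb EY^2$.

If $w>\epsilon$, Chernoff's bound for $Y^2/4$ gives $\mathbb P(\hat w<w/2)\le e^{-\kappa}$. Thus $2\hat w+\epsilon\ge\max\{w,\epsilon\}$, except with probability $\delta/4$. On this event, Bernstein's inequality for the $a$ draws of step 4 bounds the failure probability by
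$$2\exp\Bigl(-\frac{a\epsilon^2}{2w+8\epsilon/3}\Bigr)\le2e^{-\kappa}=\delta/2.$$
This proves certification.

Since $\pi_i\ge q_k/(2|A_k|)$,
$$w\le2\sum_k\frac{\mu_k^2}{q_k}\cdot\frac1{|A_k|}\sum_{i\in A_k}(Z_i-h_i)^2.$$
The inner average has expectation $2v_k$ over the point chosen in step 1. Hence $\mathbb E\hat w\le4\mathbb EV$, and adding the costs of the steps proves the bound. ∎

### Proofs of Corollaries 5.2–5.4

We first show that $n^*\ge1/(14\epsilon)$. Fix a dataset of size $N\ge1/\epsilon$. By symmetry, assume that at least half of its losses are at most $1/2$. Change a random set of $\lceil5\epsilon N\rceil\le6\epsilon N$ of these losses to $1$. The score rises by more than $2\epsilon$.

Run a certified evaluator on both datasets with the same coins. The runs differ with probability at most $12\epsilon$ times the expected cost on the original dataset. If they agree, one of them errs. Hence $1-12\epsilon\,\mathbb E[\text{cost}]\le0.1$, as required.

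Corollary 5.2 now follows from Theorem 5.1 and Theorem 4.1(b) with $n=14n^*$.

For Corollary 5.3, let $\mathcal F$ be all instances on which $\mathcal A$ is $(n,\epsilon)$-accurate, and apply Theorems 4.1(a) and 5.1.

For Corollary 5.4, the definitions give
$$\Lambda\le a+\bar V(a)/\epsilon^2\quad(a\ge1),\qquad \bar V(2\Lambda)\le2\epsilon^2\Lambda.$$
Since $\bar V$ is nonincreasing, $\epsilon^2\Lambda\to0$ exactly when $\bar V\to0$. Under the power law, these inequalities give $\Lambda=\epsilon^{-2/(1+\alpha)+o(1)}$. Corollary 5.2 completes the proof, because $\rho J(\rho)^4\to0$ as $\rho\to0$ and $J(\epsilon^2n^*)=O(\ln(1/\epsilon))$. ∎

### Proof of Theorem 5.5

*The instance.* Choose a large integer $L$, then a sufficiently large integer $n_0$, and then a sufficiently large $N$. Set
$$M=L^5,\qquad b=\Bigl\lfloor\frac L{10\log_2L}\Bigr\rfloor,\qquad n=3n_0,\qquad\epsilon=\frac{4\cdot4^{-L}}{\sqrt{n_0b}}.$$
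Then $M^b\le2^{L/2}$, $J\asymp L$ and $n\ge1/\epsilon$.

The model consists of $n_0$ bins, each holding $M$ independent fair bits. Given the bits, test points are IID. Each point picks a uniform bin and is of one of two kinds.

- With probability $2^{-L-j}$, for each $1\le j\le L$, it is a *level-$j$ point*. It names a uniform bit of its bin and has weight $2^{j-L}$. Its loss is the weight times the bit.
- Otherwise it is an *index point*, of weight zero. It names a uniform $b$-tuple of bits of its bin. Its loss is a number in $[0,\epsilon/2]$ that encodes their values.

The inputs reveal everything except the values of the bits. The mean weight is $\bar w=L4^{-L}$, so $\bar w^2/\epsilon^2=n_0bL^2/16$.

*An accurate evaluator.* Treating index losses as zero causes error at most $\epsilon/2$. It therefore suffices to estimate the contribution of the level points with mean squared error at most $\epsilon^2/4=4\cdot16^{-L}/(n_0b)$.

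If $t<n_02^L$, query all level points, up to the budget. There are more than $3n_0$ of them with probability at most $e^{-n_0}$, which is negligible.

Now let $t\ge n_02^L$. In each bin, take the $b$ points of highest level, padding the list of their bits if there are fewer. Query an index point naming that tuple, if one exists. Replace unknown bits by $1/2$. The mean squared error is $(4t^2)^{-1}$ times the expected sum, over unknown bits, of their squared total weight.

Pairs of distinct points contribute at most $\bar w^2/(4n_0M)=o(\epsilon^2)$. Except with probability $e^{-cn_0}$, at least $t/2$ points are index points. Given this and all level points, a required tuple is missing with probability at most $\exp(-2^{L/2-1})$. Missing tuples therefore also contribute $o(\epsilon^2)$.

A level-$j$ point is left out of the top $b$ only if at least $b$ other points in its bin have level at least $j$. That count is binomial with mean at most $2t2^{-L-j}/n_0$. Its second factorial moment bounds the probability by $\min\{1,x^24^{-j}\}$, where $x=\sqrt8\,t2^{-L}/(n_0b)$. These points contribute at most
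$$\frac{8^{-L}}{4t}\sum_j\min\{2^j,x^22^{-j}\}\le\frac{8^{-L}x}t=\frac{\sqrt8\cdot16^{-L}}{n_0b}.$$
Since $\sqrt8<4$, the evaluator is $(n,\epsilon)$-accurate.

*Partitions.* Consider a learner on $D_N$. We may assume $\mathbb E[m+K]\le n_0L^3$. Call a bit *free* if it is unrevealed and its level points form a strict majority of no cell. At most $bm+K$ bits are not free. By Markov's inequality and the law of large numbers, with probability at least $1/2$, at least half the bits are free and every bit has total weight at least $N\bar w/(2n_0M)$.

Let $c_k$ be the mean loss in $A_k$. Then
$$\sqrt V\ge\frac1N\sum_k\sum_{i\in A_k}|Z_i-c_k|.$$
Setting index losses to zero changes the right side by at most $\epsilon/2$, so make this change. Fix a free bit and a cell. Let $I$ be that bit's level points in the cell, with total weight $W$. Flipping the bit changes $\sum_{i\in I}(Z_i-c_k)$ by $W(1-|I|/|A_k|)\ge W/2$.

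Unrevealed bits remain independent and fair given the transcript. The conditional expectation of $\sum_{i\in I}|Z_i-c_k|$ is thus at least $W/4$. Summing over free bits and cells gives $\mathbb E\sqrt V\ge\bar w/32-\epsilon/2$. Hence $\mathbb EV/\epsilon^2\ge c\,n_0bL^2$, which proves the first bound.

*Certified evaluators.* Let $Q'$ be the same instance with each bit equal to $1$ with probability $1/2+\gamma$, where $\gamma=5\epsilon/\bar w$. We have $\bar w/\sqrt{n_0M}=o(\epsilon)$. So, with probability at least $0.95$, the score is within $\epsilon$ of $\bar w/2$ under $Q$, and within $\epsilon$ of $\bar w/2+5\epsilon$ under $Q'$.

A certified evaluator therefore distinguishes $Q$ from $Q'$ with error at most $0.1$. The relative entropy between its two transcript laws is then at least $c$. The inputs have the same law under both. Each query reveals at most $b$ new bits, and each bit contributes $-\frac12\ln(1-4\gamma^2)\le4\gamma^2$. By the chain rule, the expected cost under $Q$ is at least $c/(b\gamma^2)\ge c\,n_0L^2$. ∎

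## B Technical Lemmas

**Lemma B.1 (Small balls for random subset sums).** *Let $\phi_1,\dots,\phi_N$ be vectors in a Euclidean space, and let $\xi_i$ be independent Bernoulli$(p)$ variables with $0<p\le1/2$. For $b>0$, define*
$$U=\min_{|B|\le b,\ |H|\le b/p}\ p\sum_{i\notin H}\operatorname{dist}(\phi_i,\operatorname{span}\phi_B)^2,$$
*where $B,H\subseteq\{1,\dots,N\}$. Then*
$$\mathbb P\Bigl(\Bigl\|\sum_i\xi_i\phi_i\Bigr\|^2<U/64\Bigr)\le e^{-b/32}.$$

*Proof.* Assume $U>0$, and put $\psi_i=\phi_i\sqrt{b/U}$. For an orthogonal projection $\Pi$, let $G_\Pi(x)=e^{-\|\Pi x\|^2/2}$. Given $\psi$, put $a=\|\Pi\psi\|$ and $\ell=\min\{1,a^2\}$. Let $\Pi'$ be the orthogonal projection whose kernel is spanned by $\ker\Pi$ and $\psi$. We claim that, for every $x$,
$$\tfrac12\bigl(G_\Pi(x+\psi)+G_\Pi(x-\psi)\bigr)\le e^{-\ell/5}\bigl((1-\ell)G_\Pi(x)+\ell\,G_{\Pi'}(x)\bigr).\tag{5}$$

This is trivial if $a=0$. Otherwise let $y=\langle x,\Pi\psi\rangle/a$, so that $G_\Pi(x)=G_{\Pi'}(x)e^{-y^2/2}$. The left side of (5) equals $G_{\Pi'}(x)$ times
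$$\tfrac12\bigl(e^{-(y+a)^2/2}+e^{-(y-a)^2/2}\bigr)=e^{-(a^2+y^2)/2}\cosh(ay).$$
If $a>1$, this is at most $(1+e^{-1/2})/2\le e^{-1/5}$. If $a\le1$, then $\cosh z\le e^{z^2/2}$ and convexity bound it by
$$e^{-\ell/2}e^{-(1-\ell)y^2/2}\le e^{-\ell/2}\bigl((1-\ell)e^{-y^2/2}+\ell\bigr).$$
This proves (5).

Define $F_i(\Pi)=\sup_x\mathbb EG_\Pi\bigl(x+2\sum_{l\ge i}\xi_l\psi_l\bigr)$, so that $F_{N+1}=1$. We can generate $2\xi_i\psi_i$ as zero with probability $1-2p$, and otherwise as $\psi_i\pm\psi_i$ with a fair sign. Applying (5) with $\psi=\psi_i$ gives
$$F_i(\Pi)\le(1-2p)F_{i+1}(\Pi)+2pe^{-\ell/5}\bigl((1-\ell)F_{i+1}(\Pi)+\ell F_{i+1}(\Pi')\bigr).$$
For $0\le\ell\le1$ we have $e^{-\ell/5}(1-\ell+\ell e^{1/16})\le e^{-0.135\ell}\le1-\ell/8$. Therefore
$$F_i(\Pi)\le e^{-p\ell/4}\max\bigl\{F_{i+1}(\Pi),\ e^{-1/16}F_{i+1}(\Pi')\bigr\}.$$

Start at the identity and follow a maximizing branch at each step. Let $B$ be the set of steps at which the second branch is taken. The kernels increase to $\operatorname{span}\psi_B$, so
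$$\mathbb Ee^{-2\|\sum_i\xi_i\psi_i\|^2}\le\exp\Bigl(-\frac1{16}\Bigl[|B|+p\sum_i\min\{1,\operatorname{dist}(\psi_i,\operatorname{span}\psi_B)^2\}\Bigr]\Bigr).$$

The bracket is at least $b$. Otherwise $B$ and $H=\{i:\operatorname{dist}(\psi_i,\operatorname{span}\psi_B)>1\}$ would be admissible in the definition of $U$ and would give a value below $U$. Markov's inequality now bounds the stated probability by $e^{b/32}e^{-b/16}$. ∎

**Lemma B.2 (Talagrand [25, Theorem 4.1.1]).** *For nonempty $\Omega\subseteq\{-1,1\}^N$ and a uniform sign vector $\sigma$,*
$$\mathbb E\exp\bigl(\operatorname{dist}(\sigma,\operatorname{conv}\Omega)^2/16\bigr)\le1/\mathbb P(\Omega).$$

**Lemma B.3 (Exponential moments of random projections).** *Let $Z\in[0,1]^N$ have a finitely supported law $\nu$, with total variance $\tau=\sum_i\operatorname{var}Z_i>0$. Let $0<\lambda\le1$. Let $\Delta$ be the expected decrease in total conditional variance when each coordinate is revealed independently with probability $\lambda^2$. Then, for a uniform sign vector $\sigma$,*
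$$\mathbb P_\sigma\Bigl(\ln\mathbb E_\nu e^{4\lambda\langle\sigma,Z-\mathbb EZ\rangle}\le\lambda^2\tau\Bigr)\le\exp\Bigl(\lambda^2\tau-\frac{\lambda^2\tau^2}{64\Delta}\Bigr).$$

*Proof.* Put $\zeta=Z-\mathbb EZ$. Given $Z$, draw independent signs $\eta_i$ with means $\lambda\zeta_i$, and let $\hat\zeta=\mathbb E[\zeta\mid\eta]$. Then $\mathbb E\langle\eta,\hat\zeta\rangle=\lambda\tau$. A sign with mean $a$ has relative entropy at most $a^2$ from a fair sign. Hence
$$I(Z;\eta)+\mathrm{KL}(\operatorname{law}\eta\,\|\,\text{uniform})\le\lambda^2\tau.\tag{6}$$

Next we show that $\mathbb E\|\hat\zeta\|^2\le\Delta$. Replace the observations $\eta_i$, one at a time, by revealing $Z_i$ with probability $\lambda^2$. Condition on the observations of all other coordinates. Under this conditioning, observing the binary variable $\eta_i$ lowers the expected variance of any $Z_l$ by
$$\frac{\operatorname{cov}(Z_l,\eta_i)^2}{\operatorname{var}\eta_i}\le\lambda^2\operatorname{var}\bigl(\mathbb E[Z_l\mid Z_i]\bigr)\frac{\operatorname{var}\zeta_i}{1-\lambda^2(\mathbb E\zeta_i)^2}\le\lambda^2\operatorname{var}\bigl(\mathbb E[Z_l\mid Z_i]\bigr).$$
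Here we used $|\zeta_i|\le1$, and the decrease is zero if $\eta_i$ is constant. The right side is the decrease from the replacement observation. Thus no replacement increases the expected total conditional variance, which proves the claim.

Let $\Omega$ be the event in the lemma, and suppose $\mathbb P(\Omega)=e^{-d}>0$. Let $x$ be the point of $\operatorname{conv}\Omega$ nearest to $\eta$. We use the entropy inequality $\mathbb E_{P'}f\le\mathrm{KL}(P'\|P)+\ln\mathbb E_Pe^f$ twice. First, with Lemma B.2 and (6), it gives
$$\mathbb E\|\eta-x\|^2\le16(d+\lambda^2\tau).$$

Second, convexity gives $\ln\mathbb E_\nu e^{4\lambda\langle x,\zeta\rangle}\le\lambda^2\tau$ for each fixed $x\in\operatorname{conv}\Omega$. Apply the entropy inequality to the law of $Z$ given $\eta$, and average over $\eta$:
$$4\lambda\,\mathbb E\langle x,\hat\zeta\rangle\le I(Z;\eta)+\lambda^2\tau\le2\lambda^2\tau.$$
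Combining these bounds with Cauchy–Schwarz,
$$\frac{\lambda\tau}2\le\mathbb E\langle\eta-x,\hat\zeta\rangle\le4\sqrt{(d+\lambda^2\tau)\Delta}.$$
Solving for $d$ completes the proof. ∎
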